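# Complexity of posterior approximation for hazard rate mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kernel mixtures of completely random measures are standard priors for hazard rates. The known Wasserstein bounds on the error of posterior simulation in these models are conditional on latent variables. We ask whether the posterior itself can be approximated in polynomial time, and show that the answer depends on the kernel. For the rectangular kernel and a fixed gamma random measure, it is NP-hard to locate the posterior mean hazard even within $n^{c_0}$ posterior standard deviations, for a small $c_0>0$. This is a worst case statement over samples of size $n$ whose range grows with $n$. For the Dykstra–Laud, bathtub and Ornstein–Uhlenbeck kernels and a generalized gamma random measure, the Pólya urn Gibbs sampler has polynomial relaxation time on every right-censored sample. The polynomial has absolute degree. Its arguments are $n$, the length of follow-up, and the inverse distance of the failure times from the origin, or from the bathtub minimum. Throughout, the base measure is a multiple of Lebesgue measure.

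**Keywords and phrases:** Bayesian nonparametrics, completely random measures, Gibbs sampler, kernel mixtures, NP-hardness, survival analysis, Wasserstein distance.

## 1. Introduction

Mixing a kernel with respect to a completely random measure (CRM) gives a flexible prior for a hazard rate. The construction goes back to Dykstra and Laud [11] and Lo and Weng [19]. James [16] showed that the posterior is again completely random once a latent variable is attached to each failure time. Computation usually proceeds in two stages: a Markov chain generates the latent structure, and the random measure or its moments are then obtained conditionally on it. See Ishwaran and James [15], Ho [14] and Arbel, Lijoi and Nipoti [2].

Catalano, Lijoi and Prünster [8] proposed to certify such computations in the Wasserstein distance. They compared the priors generated by the usual kernels and, for the gamma Dykstra–Laud model, bounded the error of the discretization of Al Masry, Mercier and Verdier [1]. Related work quantifies the effect of truncating or changing a random measure [3, 6, 7]. The posterior bound in [8] concerns the second stage, with the latent variables held fixed. It leaves open whether the posterior given the data alone can be approximated, to a prescribed accuracy, at polynomial cost.

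We answer this question for four of the five kernels considered in [8], with base measure proportional to Lebesgue measure. For the rectangular kernel and a gamma CRM the answer is negative, unless NP = RP. The model is one-dimensional, the prior is fixed, and there are no covariates and no censoring. Nevertheless, when the follow-up may grow with the sample size, every polynomial-time algorithm misses the posterior mean hazard on some samples by a growing number of posterior standard deviations. For the Dykstra–Laud, bathtub and Ornstein–Uhlenbeck kernels the answer is positive, provided that no failure is superpolynomially close to the point where the support of the kernel degenerates. The ordinary Gibbs sampler suffices. The exponent in its relaxation time is the same for all generalized gamma CRMs and all lengths of follow-up.

The closest hardness result we know of is due to Sontag and Roy [26]. It concerns topic models in which the mixture components are part of the input, whereas here only the observation times can be chosen. On the convergence of mixture samplers, Khare and Zhou [18] treat Dirichlet–multinomial chains, Tosh and Dasgupta [28] give lower bounds for finite Gaussian mixtures, and Mou et al. [22] give a polynomial-time method for a power posterior with two components. Ascolani, Manildo and Zanella [4] derive comparisons and scaling limits, and Franzolini and Gaffi [12] bound the cost of one iteration of slice samplers. None of these works bounds the relaxation time for a hazard mixture.

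Our results separate polynomial from superpolynomial cost in the worst case. The exponents are far too large to serve as practical run lengths. We make no claim about hardness for typical samples, nor about the exponential kernel.

Section 2 fixes the model. Sections 3 and 4 state the negative and the positive result. Section 5 turns the latter into a sampling scheme with an unconditional Wasserstein guarantee. All proofs are in Section 6.

## 2. Background and preliminaries

Let $\tilde\mu$ be the generalized gamma CRM on $[0,\infty)$ with Lévy intensity

$$\nu(ds,dy)=\frac{\alpha}{\Gamma(1-\sigma)}\,s^{-1-\sigma}e^{-bs}\,ds\,dy,\qquad \alpha,b>0,\quad 0\le\sigma<1.\tag{1}$$

The gamma CRM corresponds to $\sigma=0$. A kernel $k$ defines the hazard rate and survival function

$$\tilde h(t)=\int k(t\,|\,y)\,\tilde\mu(dy),\qquad \tilde S(t)=\exp\Big\{-\int_0^t\tilde h(u)\,du\Big\}.\tag{2}$$

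A sample consists of times $x_1,\dots,x_n$, of which the first $d\ge1$ are failures and the others are right-censored. Ties are allowed, and $T=\max_jx_j$. The likelihood is

$$e^{-\int K_n\,d\tilde\mu}\prod_{i=1}^d\tilde h(x_i),\qquad K_n(y)=\sum_{j=1}^n\int_0^{x_j}k(u\,|\,y)\,du.\tag{3}$$

We write $\tilde\mu^*,\tilde h^*,\tilde S^*$ for a draw from the posterior given the sample alone.

We use the following representation from James [16]. Let $Y=(Y_1,\dots,Y_d)$ have distinct values $y_l^*$ with multiplicities $n_l$. On each pattern of ties, give it the law

$$\pi(dy)\propto\prod_{i=1}^dk(x_i\,|\,y_i)\prod_l\psi_{n_l}(y_l^*)\,dy_l^*,\qquad \psi_m(y)=\frac{\alpha\,\Gamma(m-\sigma)}{\Gamma(1-\sigma)}\,(b+K_n(y))^{\sigma-m},\tag{4}$$

with one normalizing constant for all patterns. Then, conditionally on $Y$,

$$\tilde\mu^*=\tilde\mu_c^*+\sum_lJ_l\,\delta_{y_l^*}.\tag{5}$$

Here $\tilde\mu_c^*$ is a CRM with intensity $e^{-sK_n(y)}\nu(ds,dy)$, the jump $J_l$ is gamma with shape $n_l-\sigma$ and rate $b+K_n(y_l^*)$, and all terms are independent.

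The Wasserstein distance $\mathcal W(X,X')$ is the infimum of $\mathbb E|X-X'|$ over couplings. In Section 3 an algorithm is a randomized Turing machine, and a sample is a list of $n$ rational numbers with repetitions written out. The conjecture NP $\ne$ RP says that NP-complete problems have no randomized polynomial-time algorithm.

## 3. Lower bounds for the rectangular kernel

In this section $k(t\,|\,y)=\mathbb 1\{|t-y|\le\tau\}$ and $\sigma=0$. The parameters $\alpha,b,\tau$ are arbitrary fixed positive rationals. Let $\mathrm{sd}(t)$ be the standard deviation of $\tilde h^*(t)$.

**Theorem 1.** *There is an absolute constant $c_0>0$ such that the following holds for the gamma rectangular mixture. Unless* NP = RP*, no polynomial-time algorithm accomplishes any one of these tasks for all uncensored samples and all rational $t\in[0,T]$:*

1. *return, with probability at least $2/3$, a number within $n^{c_0}\,\mathrm{sd}(t)$ of $\mathbb E\tilde h^*(t)$;*
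2. *return a random variable $X$ with $\mathcal W(X,\tilde h^*(t))\le n^{c_0}\,\mathrm{sd}(t)$;*
3. *return a random variable $X$ with $\mathcal W(X,\tilde S^*(t))\le n^{-2}$.*

The theorem applies equally to Markov chain, sequential and variational methods. It rests on the next construction. Given a planar graph $\Gamma$ and a vertex $v_0$, set $s_*=1$ if some maximum independent set contains $v_0$, and $s_*=-1$ otherwise.

**Proposition 2.** *From $(\Gamma,v_0)$ one can compute, in deterministic polynomial time, an uncensored sample of size $n$ and positive rationals $t_0,u,h_0,\upsilon$, with $t_0+u\le T$ and $u\upsilon\ge100n^{-2}$, such that*

$$\big\{\mathbb E(\tilde h^*(t_0)-h_0-2s_*\upsilon)^2\big\}^{1/2}\le n^{-c_0}\upsilon/10,\tag{6}$$

$$\big|u^{-1}\,\mathbb E\{\tilde S^*(t_0)-\tilde S^*(t_0+u)\}-h_0-2s_*\upsilon\big|\le\upsilon/10.\tag{7}$$

The idea is to fold the time axis with period $2\tau$. Each failure constrains an increment of $y\mapsto\tilde\mu[0,y]$ over one period, so this function behaves like a family of parallel elastic strings. The gamma density of a short interval has a pole at zero, which makes adjacent strings stick together. A light string between two heavy ones sticks to one of them and so stores a bit. The heavy strings transmit weak interactions between bits, and these reproduce a planar spin system with external fields.

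Barahona [5] proved the hardness of such spin systems through independent sets. Producing couplings at second order through a stiff mediator is an idea from Hamiltonian complexity; see Oliveira and Terhal [23]. The work here lies in realizing such a system with a fixed prior and failure times alone.

*Remark 1.* The samples in Proposition 2 contain ties and satisfy $T\le n$. The ratio $T/\tau$ grows with the graph, and the theorem makes no assertion when this ratio is bounded.

## 4. Upper bounds for nested kernels

We now allow any $\sigma\in[0,1)$ and consider three kernels:

- Dykstra–Laud: $k(t\,|\,y)=\mathbb 1\{y\le t\}$;
- bathtub, with minimum at $t_*>0$: $k(t\,|\,y)=\mathbb 1\{y\le|t-t_*|\}$;
- Ornstein–Uhlenbeck, with $a>0$: $k(t\,|\,y)=\sqrt{2a}\,e^{-a(t-y)}\mathbb 1\{y\le t\}$.

Their supports are nested. With $a=0$ in the first two cases, each has the form

$$k(t\,|\,y)=\phi(t)\,e^{ay}\,\mathbb 1\{y\le\rho(t)\}.\tag{8}$$

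Put $\rho_i=\rho(x_i)$ for $i\le d$, and assume $\rho_{\min}=\min_i\rho_i>0$, since otherwise the likelihood vanishes. The size of the problem is

$$\mathsf N=2+n+T+1/\rho_{\min}.$$

The *Pólya urn Gibbs sampler* chooses $i$ uniformly and redraws $Y_i$ from its conditional law under (4). A value $y\le\rho_i$ held by $m\ge1$ other coordinates has weight $e^{ay}(m-\sigma)/(b+K_n(y))$. New values have weight $\alpha e^{ay}(b+K_n(y))^{\sigma-1}dy$ on $[0,\rho_i]$. Let $P$ be the transition operator on $L^2(\pi)$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. For each intensity* (1) *and each of the three kernels there is $C_1<\infty$ such that, for every right-censored sample with $\rho_{\min}>0$ and every $f\in L^2(\pi)$,*

$$\operatorname{Var}_\pi(f)\le C_1\mathsf N^{C}\,\langle f,(I-P)f\rangle_\pi .$$

The proof uses the canonical path method of Jerrum and Sinclair [17], in which two independent configurations gradually exchange their atoms. When $\sigma>0$ or the follow-up is long, the prior already has polynomially many atoms larger than $1/n$. Losing even a constant factor per atom would then be fatal. Lemma 6 below carries out the exchange with a bounded number of atoms split at any time, and with polynomial loss overall.

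Morris and Sinclair [21] met a related difficulty for knapsack constraints. Permutations with nested restrictions, which enter when the atoms are labelled, were studied by Diaconis, Graham and Holmes [9] and Dyer, Jerrum and Müller [10].

## 5. Posterior sampling scheme

In the setting of Section 4, let $\bar T=\max_{t\le T}\rho(t)$ and proceed as follows.

1. Draw $Y_1,\dots,Y_d$ independently and uniformly on $[0,\rho_{\min}]$.
2. Run $q$ steps of the Pólya urn Gibbs sampler.
3. Draw the jumps $J_l$ in (5).
4. Draw the jumps of $\tilde\mu_c^*$ on $[0,\bar T]$ that exceed $s_0$, and discard the others.

Let $\hat h$ and $\hat S$ be obtained from the resulting measure through (2).

**Corollary 4.** *There are an absolute constant $C$ and a constant $C_1$, depending only on the intensity and the kernel, with the following property. If $0<\epsilon\le1/2$, $q\ge C_1\mathsf N^C\log(1/\epsilon)$ and $s_0^{1-\sigma}=\epsilon/(C_1\mathsf N^2)$, then under a suitable coupling*

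$$\mathbb E\sup_{t\le T}\big\{|\hat h(t)-\tilde h^*(t)|+|\hat S(t)-\tilde S^*(t)|\big\}\le\epsilon .$$

*In particular, both Wasserstein errors are at most $\epsilon$ at every $t\le T$. The expected number of one-dimensional draws is polynomial in $\mathsf N$ and $1/\epsilon$.*

Unlike Corollary 13 in [8], this bound includes the error made in generating the latent variables.

## 6. Proofs

Notation introduced in a subsection is local to it.

### 6.1. Proof of Theorem 1

Apply the algorithm to the sample of Proposition 2. By (6), $n^{c_0}\mathrm{sd}(t_0)\le\upsilon/10$. In task 1 the output $X$ is therefore within $\upsilon/5$ of $h_0+2s_*\upsilon$ with probability at least $2/3$. In task 2, $\mathbb E|X-h_0-2s_*\upsilon|\le\upsilon/5$. In both cases the sign of $X-h_0$ equals $s_*$ with probability at least $2/3$.

In task 3, clip the outputs to $[0,1]$ and average $n^5$ runs at each of $t_0$ and $t_0+u$. With probability at least $1-2/n$, both averages are within $2n^{-2}$ of the posterior means. Then (7) determines $s_*$.

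Repetition makes the error probability exponentially small. If $s_*=1$, select $v_0$ and delete it with its neighbours. Otherwise delete $v_0$ alone. Iterating always produces an independent set, and with high probability a maximum one. Since the independent set problem for planar graphs is NP-complete [13], this gives NP = RP. ∎

### 6.2. Proof of Proposition 2

A linear change of time scale preserves the class of priors, so we take $\tau=1/2$.

**Step 1: a planar spin system.** Let $\Gamma$ have $N$ vertices. We use a visibility representation, which can be found in polynomial time [25, 27]. The vertices are disjoint vertical segments with positive integer abscissae of size $O(N)$. Each edge is a horizontal segment that joins the segments of its endpoints, and whose interior meets no other segment.

Lengthen the vertical segments slightly, and add a short vertical segment wherever the interior of an edge crosses an integer abscissa. Call all the vertical segments *bars*. An edge becomes a sequence of bars $P_0,\dots,P_k$ at consecutive increasing abscissae. Call $(P_{l-1},P_l)$ a *link*, with sign $\chi=1$ if $l<k$ and $\chi=-1$ if $l=k$. For $x\in\{0,1\}^{\text{bars}}$ set

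$$\begin{aligned}\mathcal E(x)&=-\tfrac12x_{v_0}-\sum_{\text{vertices }v}x_v+2\sum_{\text{edges}}\Big\{\sum_{l=1}^{k-1}x_{P_{l-1}}(1-x_{P_l})+x_{P_{k-1}}x_{P_k}\Big\}\\&=\sum_P\beta_Px_P+2\sum_{\text{links }(P,P')}\chi\,x_P(1-x_{P'}).\end{aligned}\tag{9}$$

The second line defines $\beta_P$, and $\sum_P|\beta_P|=O(N)$. The minimum of the braces over the intermediate bars is $x_{P_0}x_{P_k}$. Hence minimizers of $\mathcal E$ select maximum independent sets, and include $v_0$ whenever possible. Every minimizer thus has $2x_{v_0}-1=s_*$. All other values of $\mathcal E$ exceed the minimum by at least $1/2$.

Give each link a height interior to both its bars. Perturb the heights of all links and bar endpoints to make them distinct, and replace the $k$th smallest by $2k$. Choose an odd $m\ge\sum_P|\beta_P|$, polynomial in $N$, such that the abscissae are at most $\bar m=(m-1)/2$ and the heights are at most $m-3$. Let each term of the list

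$$m,\quad1/\delta,\quad A,\quad1/\epsilon,\quad\kappa,\quad1/\eta,\quad B,\quad V,\quad M$$

be the twentieth power of the preceding one. Put $L=A\kappa$ and $p=1-\alpha/m$. The logarithm of every term is $O(\log m)$. Asymptotic notation refers to $m\to\infty$, uniformly in the graph, and we take $m$ larger than a constant depending on the prior. In particular $1/2\le p<1$.

For $1\le i\le\bar m$ and $0\le j\le m$, define $D_{i,j}=0$ off the bars, $D_{i,j}=\delta$ at the endpoints of a bar, and $D_{i,j}=2$ elsewhere on it. There is one exception: at the height of a link, $D=3$ on its left bar and $D=2+\chi$ on its right bar.

For any array write $\Delta D_{i,j}=D_{i,j}-D_{i,j-1}$, and let $\|\cdot\|$ be the Euclidean norm. Put $e_{i,j}=\Delta D_{i,j}$ if $(i,j-1)$ and $(i,j)$ lie on the same bar, and $e_{i,j}=0$ otherwise. Then $e$ sums to zero along each bar. The product $e_{i,j}e_{i+1,j}$ equals $\chi$ at the two steps adjacent to a link, and vanishes elsewhere. Writing $x_{i,j}=x_P$ on the bar $P$ and $x_{i,j}=0$ off the bars, we obtain

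$$\mathcal E(x)=\sum_P\beta_Px_P+\sum_{i,j}x_{i,j}(1-x_{i+1,j})\,e_{i,j}e_{i+1,j}.\tag{10}$$

**Step 2: the sample.** Let $r_0=0$, $r_j=1+(j-1)(1+\bar mL)$ for $1\le j\le m$, and $R=r_m$. We use rows $0\le r\le R$ and columns $0\le c<m$.

- Rows $r_1,\dots,r_m$ are *soft* and have $\gamma_r=1/\kappa$. The other rows $r\ge1$ are *stiff* and have $\gamma_r=\eta^2$.
- Even columns are *heavy* and have $w_c=1/\epsilon$. Odd columns are *light* and have $w_c=1$.
- For $1\le i\le\bar m$ and $1\le j<m$, *block* $(i,j)$ consists of the $L$ stiff rows $r_j+(i-1)L+1,\dots,r_j+iL$.

Put $y_{c,r}=1+r+c/m$ and $\bar y=y_{m-1,R}$. For $(c,r)\ne(0,0)$, *cell* $(c,r)$ is the interval $[y_{c,r}-1/m,y_{c,r})$. There are at most $m^3L$ cells. Those with $c\ge1$ and $r\in\{0,R\}$ are *boundary* cells, and the others are *interior*.

The *windows* of column $c$ are $I_{c,r}=[y_{c,r-1},y_{c,r}]$, $1\le r\le R$. Each interior cell lies in exactly one window of every column. Each boundary cell is missed by at least one column.

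In every row $r$ of block $(i,j)$, call $(2i-1,r)$ the *left contact* cell. If $D_{i,j}>0$, also call $(2i,r)$ the *right contact* cell. Define reference masses $g^0$ to be $D_{i,j}$ on these contact cells, $0$ on boundary cells, $V\gamma_r$ on cell $(0,r)$, and $B$ on all other cells. For cell masses $g$, let $g(I)$ be their sum over the window $I$. Thus $g^0(I_{c,r})=V\gamma_r+O(mB)$.

Consider arrays $\theta=(\theta_{c,r})$ with $\theta_{c,0}=0$ and with $\theta_{c,R}$ independent of $c$. Write

$$\xi_{c,r}=\theta_{c,r}-\theta_{c,r-1},\qquad H_{i,j}=\theta_{2i,r_j},\qquad \ell_{i,j}=\theta_{2i-1,r_j},\qquad \omega_{i,j}=\frac{H_{i,j}-H_{i-1,j}}{2D_{i,j}},$$

where $\omega_{i,j}$ is defined only if $D_{i,j}>0$. Let $\ell_P$ be the value of $\ell$ at the second lowest integer point of the bar $P$, where $D=2$. Define

$$Q(\theta)=\sum_{c,r}\frac{w_c}{\gamma_r}\,\xi_{c,r}^2,\qquad F(\theta)=pL\sum_{i,j}\omega_{i,j}-\frac{\kappa\epsilon}4\sum_P\beta_P\ell_P .$$

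Since $\sum_r\gamma_r\le2m/\kappa$, the Cauchy–Schwarz inequality gives

$$\theta_{c,r}^2\le\frac{2m}{\kappa w_c}\,Q(\theta).\tag{11}$$

Consequently $F^2\le O(m^5\delta^{-2}A\epsilon)\,LQ\le LQ$. The maximizer $\bar\theta$ of $F-Q/2$ solves a rational linear system. It satisfies $Q(\bar\theta)\le L$ and

$$\tfrac12Q(\theta-\bar\theta)=\tfrac12Q(\theta)-F(\theta)+\text{const}.$$

At the midpoint of each window $I=I_{c,r}$ place

$$N_I=\big\lceil Vw_c\,\{g^0(I)+\bar\theta_{c,r}-\bar\theta_{c,r-1}\}\big\rceil$$

failures. Place $M$ further failures at $T=R+3$. This is the sample. It is computable in polynomial time, $\sum_IN_I\le V^3$, and $M\le n\le2M$.

**Step 3: localization.** No window of a failure straddles $\bar y$, so (3) factorizes there. Let $\Pi$ be the posterior law of $\tilde\mu$ restricted to $[0,\bar y]$. On this interval

$$K_n(y)=M\min(1,y+1/2)+K_0(y),\qquad0\le K_0\le V^3.$$

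Let $\Pi_0$, with expectation $\mathbb E_0$, be the law obtained by deleting $K_0$ from the likelihood.

Put $\upsilon=V\sum_cw_c/(M+b)$, so that $1/M\le\upsilon\le V^2/M$. Let $g$ be the vector of cell masses divided by $\upsilon$, and let $|g|$ be the sum of its entries. A priori the cell masses are independent gamma variables with shape $1-p$ and rate $b$. Under $\Pi_0$ the density of $g$ is therefore proportional to

$$e^{-\mathcal U(g)}\prod_{\text{cells}}g^{-p},\qquad\mathcal U(g)=\sum_IN_I\,\varphi\big(g(I)/v_I\big)+\mathcal U_\partial(g).\tag{12}$$

Here $\varphi(x)=x-1-\log x$ and $v_I=N_I/(Vw_c)\le V$. The term $\mathcal U_\partial$ is linear in the boundary masses, with coefficients between $V$ and $Vm/\epsilon$.

Let $\theta_{c,r}$ be the sum of $g-g^0$ over the interior cells to the left of $y_{c,r}$. This parametrizes the interior masses by the arrays of Step 2, with unit Jacobian. Put $E=m^4L$. Let $\mathcal B$ be the set on which all $|\theta_{c,r}|\le L^3$ and all boundary masses are at most $E/V$. On $\mathcal B$, for $I=I_{c,r}$,

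$$g(I)-v_I=\xi_{c,r}-(\bar\theta_{c,r}-\bar\theta_{c,r-1})+O(mE/V),\qquad\frac{N_I}{v_I^2}=\frac{w_c}{\gamma_r}\Big\{1+O\Big(\frac{mB}{V\eta^2}\Big)\Big\}.$$

Expanding $\varphi$ to second order and summing over windows gives

$$\mathcal U=\tfrac12Q(\theta-\bar\theta)+\mathcal U_\partial+o(1)\quad\text{uniformly on }\mathcal B.\tag{13}$$

On the cube where every entry of $g-g^0$ lies in $[0,V^{-2}]$, we have $\mathcal U\le L$ by (13), and every factor $g^{-p}$ is at least $1/V$. The integral of (12) is thus at least $\exp\{-O(m^3L\log m)\}$.

Since $\varphi(x)\ge x/2-1$, every entry of $g$ is at most $2V(1+\mathcal U)$. Hence $\mathcal U\ge|g|/(2Vm^3L)-1$. Integrating this bound cell by cell yields

$$\mathbb E_0e^{\mathcal U/2}\le\exp\{O(m^3L\log m)\}.$$

It follows that $\Pi_0(\mathcal U>x)\le e^{-x/3}$ for $x\ge E$, and therefore

$$\mathbb E_0\big[(V+|g|)^2;\ \mathcal U>E\big]\le e^{-m},\qquad\mathbb E_0|g|^2\le V^4.\tag{14}$$

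Under $\Pi_0$, the mass $\tilde\mu[0,1]$ is stochastically smaller than a gamma variable with shape $\alpha$ and rate $M/2$. So $\mathbb E_0\,\tilde\mu[0,\bar y]^2=O(\upsilon^2V^4)$ and $\mathbb E_0\int K_0\,d\tilde\mu=o(1)$. In particular,

$$\Pi\le2\,\Pi_0.\tag{15}$$

On $\{\mathcal U\le E\}$ the boundary masses are at most $E/V$. Also $|g(I)-v_I|=O(\sqrt E)$ there, because $E/N_I=o(1)$ and $N_I/v_I^2\ge1$. Summing along columns shows that this event lies in $\mathcal B$. Then (13) gives $Q(\theta)\le5E$ on it. By (11), the event is contained in

$$\mathcal G=\big\{|H_{i,j}|\le\epsilon^{1/4},\ |\ell_{i,j}|\le A,\ |\xi_{c,r}|\le\sqrt\eta\text{ for stiff }r,\ \text{boundary masses}\le E/V\big\}\subset\mathcal B.$$

On $\mathcal G$, each interior cell that is not a contact cell has mass $g^0(1+O(L^3/B))$. The product of these cells' factors in (12) is constant up to $e^{o(1)}$. After integrating out the boundary masses, the density of $\theta$ on $\mathcal G$ is, up to a constant and a factor $e^{o(1)}$,

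$$e^{-Q(\theta)/2+F(\theta)}\prod_{\text{contact cells}}g^{-p}\,\mathbb 1\{g>0\}.\tag{16}$$

**Step 4: integrating out the blocks.** Use as coordinates the free entries of $H$ and $\ell$, together with the stiff increments. The common top value $\theta_{c,R}$ is counted once, as an entry of $H$. Put $\zeta=\eta^{1/3}$. On $\mathcal G$, a sum of stiff increments along a column is at most $R\sqrt\eta=o(\zeta)$ in modulus. Hence

$$Q(\theta)=\frac\kappa\epsilon\|\Delta H\|^2+\kappa\|\Delta\ell\|^2+\eta^{-2}\sum_{c,\ r\text{ stiff}}w_c\xi_{c,r}^2+o(1).$$

The last sum defines a probability $\mathsf P$. Under it the stiff increments are independent centred normal variables with variances $\eta^2/w_c$, conditioned to have modulus at most $\sqrt\eta$.

Let $z^-$ and $z^+$ be the left and right contact masses in the first row of block $(i,j)$. Give the block the state $s_{i,j}=-1$ if $z^-\le\zeta$, and $s_{i,j}=1$ if $z^+\le\zeta$. Otherwise call it *loose*. A block with $D_{i,j}=0$ has state $-1$ or is loose. If $D_{i,j}>0$, the two contact masses in each row add up to $2D_{i,j}(1+\omega_{i,j})+o(\zeta)$, with $\omega_{i,j}=o(1)$. The states are therefore mutually exclusive.

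In a block that is not loose,

$$\ell_{i,j}=s_{i,j}D_{i,j}+\hat H_{i,j}+O(\zeta),\qquad\hat H_{i,j}=\begin{cases}H_{i-1,j},&s_{i,j}=-1,\\H_{i,j},&s_{i,j}=1.\end{cases}\tag{17}$$

If $D_{i,j}>0$, the $L$ contact cells on the wide side contribute to (16) the factor

$$\{2D_{i,j}(1+\omega_{i,j})\}^{-pL},\tag{18}$$

up to $e^{O(L\zeta/\delta)}=e^{o(m^{-2})}$.

Replace the coordinate $\ell_{i,j}$ by the first contact mass $z_1\in(0,\zeta]$ on the narrow side. The Jacobian is one, and the constraint $|\ell_{i,j}|\le A$ holds automatically. Under $\mathsf P$ the masses $z_1,\dots,z_L$ on that side form a random walk. Its steps are, up to sign, differences between a light and a heavy increment in the rows of the block. Different blocks use different rows, and the law of the steps is the same for both states. So each such block contributes the same factor

$$\Psi=\int_0^\zeta\mathsf E\prod_{l=1}^Lz_l^{-p}\,\mathbb 1\{z_l>0\}\,dz_1.$$

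This is finite, because $p<1$ and the steps have a bounded density with compact support. From any point of $[\eta,2\eta]$, the walk stays in that interval for one more step with probability at least an absolute constant $c_1>0$. Hence

$$\Psi\ge\eta\,c_1^L(2\eta)^{-pL}\ge\eta^{-0.9pL}.$$

In a loose block all contact masses exceed $\zeta/2$. If $D_{i,j}>0$, the larger mass in each row also exceeds one third of $2D_{i,j}(1+\omega_{i,j})$. The contact cells thus contribute at most $(6/\zeta)^{pL}$, times (18) when $D_{i,j}>0$. Integration over $\ell_{i,j}$ adds a factor $2A$, and

$$2A(6/\zeta)^{pL}\le e^{-L}\Psi.$$

Collect the remaining terms, including (18), in

$$U(H,\ell)=\frac1{2\epsilon}\|\Delta H\|^2+\frac12\|\Delta\ell\|^2+\frac\epsilon4\sum_P\beta_P\ell_P+pA\sum_{i,j}\{\log(1+\omega_{i,j})-\omega_{i,j}\}.$$

Since $|H_{i,j}|\le\sqrt m\,\|\Delta H\|$, the last term is at most $A^2\|\Delta H\|^2$ in modulus. In particular $U\ge-1$ on $\mathcal G$.

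For a pattern $s$ with no loose block, set $U_s(H)=U(H,sD+\hat H)$, with $s_{i,0}=s_{i,m}=-1$. The error in (17) changes $\kappa U$ by $o(1)$. The domain of $H$ has volume at most one. We have therefore shown that, for one constant $Z$ common to all patterns,

$$\begin{aligned}\Pi_0(\mathcal G,\text{pattern }s)&=Ze^{o(1)}\int_{\|H\|_\infty\le\epsilon^{1/4}}e^{-\kappa U_s(H)}\,dH&&\text{if no block is loose},\\\Pi_0(\mathcal G,\text{pattern }s)&\le2Ze^{\kappa-L}&&\text{otherwise}.\end{aligned}\tag{19}$$

**Step 5: the energy of a pattern.** Suppose that no block is loose. Write $H=\epsilon G$ and $t=\Delta(sD)$, and let $s_P$ be the state at the point that defines $\ell_P$. Then

$$U_s=\tfrac12\|t\|^2+\epsilon\Big\{\tfrac12\|\Delta G\|^2+\langle t,\Delta\hat G\rangle+\tfrac12\sum_P\beta_Ps_P\Big\}+O\big(\epsilon^2A^2(1+\|\Delta G\|^2)\big).\tag{20}$$

Put $U_0=\frac12\|\Delta D\|^2=O(m^2)$. If $s$ changes sign within a bar, then $\frac12\|t\|^2\ge U_0+2\delta^2$. Since $|\langle t,\Delta\hat G\rangle|=O(m^3)\|\Delta G\|$, it follows in this case that

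$$\inf_HU_s\ge U_0+2\delta^2-O(\epsilon m^6)\ge U_0+\delta^2.\tag{21}$$

Now suppose that $s$ is constant on each bar, and put $x=(1+s)/2$. Then $\frac12\|t\|^2=U_0$. Within a bar we have $t=se$, and $\hat G$ follows a single heavy column. At all other steps $|t|\le\delta$. Therefore

$$\langle t,\Delta\hat G\rangle=\langle q,\Delta G\rangle+O(\delta m^3\|\Delta G\|),\qquad q_{i,j}=x_{i,j}e_{i,j}-(1-x_{i+1,j})e_{i+1,j},$$

where $0\le i\le\bar m$. Moreover $\|q\|=O(m)$, and

$$-\tfrac12\|q\|^2=-\tfrac12\|e\|^2+\sum_{i,j}x_{i,j}(1-x_{i+1,j})e_{i,j}e_{i+1,j}.$$

Complete the square in (20) and use (10). This gives

$$U_s=U_0+\epsilon\Big\{C_0+\mathcal E(x)+\big(\tfrac12+o(1)\big)\|\Delta G+q\|^2+o(1)\Big\},\tag{22}$$

where $C_0=O(m^2)$ does not depend on $x$. Since $e$ sums to zero along each bar, $\sum_jq_{i,j}=0$ for every $i$. The choice $\Delta G=-q$ thus gives $G_{i,m}=0$ for all $i$, and so respects the common top value. It has $\|H\|_\infty=O(\epsilon m)$ and is admissible.

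Let $U_*=U_0+\epsilon(C_0+\min\mathcal E)$. For a minimizer of $\mathcal E$, integrate (19) over a cube of side $\kappa^{-2}$ around the point just found. The dimension is at most $m^2$, and $\kappa U_s$ varies by $o(1)$ on the cube. Probabilities are at most one, so

$$Z\le\exp\{\kappa U_*+o(\kappa\epsilon)\}.$$

By (19), (21) and (22), every pattern that does not encode a minimizer of $\mathcal E$ has probability at most $e^{-\kappa\epsilon/4}$ on $\mathcal G$. For patterns with a loose block this uses $L=A\kappa$ and $U_*=O(m^2)$. There are at most $3^{m^2}$ patterns. Hence, outside a subset of $\mathcal G$ of $\Pi_0$-probability at most $e^{-m}$, all blocks on the bar $v_0$ have state $s_*$.

**Step 6: reading the answer.** Let $(i,j)$ be the second lowest integer point of the bar $v_0$. Put $I=I_{2i-1,r_j}$, let $t_0$ be its midpoint, and let $h_0=\upsilon g^0(I)$. Then $\tilde h(t_0)=\upsilon g(I)$. On the good event of Step 5, (17) gives

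$$g(I)-g^0(I)=(2-\delta)s_*+O(\epsilon^{1/4}).$$

On the rest of $\mathcal G$ this difference is $O(A)$. Together with (14) and (15), this yields

$$\mathbb E(\tilde h^*(t_0)-h_0-2s_*\upsilon)^2=O(\delta^2\upsilon^2).$$

Since $n\le2m^{20^8}$, this proves (6) with $c_0=20^{-9}$.

Take $u=V^{-3}$, so that $u\upsilon\ge100n^{-2}$. On $[1,\bar y]$ the likelihood defining $\Pi_0$ depends only on the cell masses. By exchangeability of the gamma increments, the mean measure under $\Pi_0$ is uniform within each cell. Thus, by (14) and (15), for $t_0\le t\le t_0+u$,

$$\mathbb E|\tilde h^*(t)-\tilde h^*(t_0)|=O(um\upsilon V^2)=o(\upsilon).$$

Both $\tilde h^*(t)$ and $1-\tilde S^*(t)$ are at most $\tilde\mu^*[0,\bar y]$, so their product has expectation $O(\upsilon^2V^4)=o(\upsilon)$. Now (7) follows from

$$\tilde S^*(t_0)-\tilde S^*(t_0+u)=\int_{t_0}^{t_0+u}\tilde h^*(t)\tilde S^*(t)\,dt.\qquad∎$$

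### 6.3. Proof of Theorem 3

We need two combinatorial lemmas. The first is a weighted form of the random chain argument of Lubell [20].

**Lemma 5.** *Let an interval of $w$ integers be divided into $k$ intervals, called blocks. For every union $E$ of blocks there is a random ordering of its complement, block after block and from left to right within blocks, with the following property. Let $E^{+r}$ be $E$ together with the first $r$ elements of this ordering. If $0\le r\le w-2e$, then for every set $F$,*

$$\sum_{E:\,|E|=e}\mathbb P(E^{+r}=F)\le k+1.$$

*Proof.* Let the blocks have sizes $w_1,\dots,w_k$. Let them arrive at independent real times with distribution functions $p_j(\lambda)=e^{\lambda w_j}/(1+e^{\lambda w_j})$. The union of the blocks present at time $\lambda$ equals $E$ with probability

$$P_\lambda(E)=e^{\lambda|E|}\Big/\prod_j(1+e^{\lambda w_j}).$$

Write $G(|E|)$ for the supremum over $\lambda$. The function $G$ is convex on $[0,w]$ and symmetric about $w/2$.

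Let $v(E)$ be the probability that the process ever visits $E$. Clearly $v(E)\ge G(|E|)$. A visited set is occupied at time zero, or entered at a positive time, or left at a negative time. Entrance through block $j$ has density $P_\lambda(E)p_j'/p_j$, and exit through block $j$ has density $P_\lambda(E)p_j'/(1-p_j)$. Since

$$\int_0^\infty\frac{p_j'}{p_j}=\int_{-\infty}^0\frac{p_j'}{1-p_j}=\log2,$$

we get $v(E)\le(k+1)G(|E|)$.

Order the complement of $E$ by arrival, conditionally on a visit to $E$. If $E^{+r}=F$, the process also visits the union $F^\circ$ of the blocks contained in $F$, and $e\le|F^\circ|\le w-e$. The process visits at most one set of size $e$. The sum in the statement is therefore at most $v(F^\circ)/G(e)\le k+1$. ∎

A *word* is an element of $\{-1,1\}^{2d}$ with sum zero, and $\Sigma_u(\omega)=\omega_1+\dots+\omega_u$. Fix a division of $\{1,\dots,2d\}$ into intervals, again called blocks. A *break* is a sign change inside a block. The next construction is modelled on Pitman's transform [24], modified so that almost all blocks remain intact.

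**Lemma 6.** *There is an absolute constant $C$ with the following property. For every word $\omega$ without breaks there is a random sequence of words $\eta_0=\omega,\eta_1,\dots,\eta_{12d^2}=-\omega$ such that:*

1. *consecutive words are equal or differ by an exchange of adjacent letters;*
2. *$|\Sigma_u(\eta_j)|\le|\Sigma_u(\omega)|$ for all $u$ and $j$;*
3. *every $\eta_j$ has at most $C$ breaks;*
4. *$\sum_\omega\mathbb P_\omega(\eta_j=\eta)\le(2d+1)^C$ for every $j$ and $\eta$.*

*Proof.* For every interval of positions on which $\omega$ has nonzero sum, independently order the letters of the majority sign by Lemma 5. Here $E$ is the set of minority letters, and the blocks are intersected with the interval.

Define levels $\ell_0=0$ and $\ell_{k+1}=\ell_k+\max(1,\lfloor\ell_k/4\rfloor)$. They satisfy $\ell_{k+1}+1\ge\frac98(\ell_k+1)$. We first build a word $\eta^t$ for each $t=0,\dots,2d$.

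*Construction.* Let $s=|\Sigma_t(\omega)|$. We describe the case $\Sigma_t(\omega)\ge0$; in the other case all signs are reversed. Each $k$ with $\ell_{k+1}\le s$ has two *zones*:

- The right zone consists of the steps between the first visits of $\Sigma(\omega)$, from time $t$ on, to $\ell_{k+1}$ and to $\ell_k$.
- The left zone consists of the steps between the last visits, up to time $t$, to $\ell_k$ and to $\ell_{k+1}$.

The zones are disjoint. The sum of $\omega$ is $-(\ell_{k+1}-\ell_k)$ on the right zone and $\ell_{k+1}-\ell_k$ on the left one.

Put $p=\lfloor s/4\rfloor$, and consider the integer intervals

$$I_{\rm right}=(p,\,p+\lceil s/2\rceil],\qquad I_{\rm left}=(p,\,p+\lfloor s/2\rfloor].$$

On each side, flip the first $|I\cap(\ell_k,\ell_{k+1}]|$ majority letters of zone $k$. Call the zone *active* if this number is positive. Finally, reverse all signs at positions $\le t$. The result is $\eta^t$.

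If $I$ meets $(\ell_k,\ell_{k+1}]$, then

$$p<\ell_{k+1}\le p+\lceil s/2\rceil-1+\max(1,p).$$

The upper bound is at most $s$, and is less than $s$ when $s\ge2$. So all required zones exist. Since $s\le4p+3$, at most $12$ zones are active on each side. Exactly $s$ letters are flipped in the zones, which makes the sum of $\eta^t$ zero. Also $\eta^0=\omega$ and $\eta^{2d}=-\omega$.

*Partial sums and breaks.* Let $D_u$ count the flips in zones at positions $>u$ if $u\ge t$, and at positions $\le u$ if $u<t$. Then $|\Sigma_u(\eta^t)|=|\Sigma_u(\omega)-2D_u|$. Let $J$ be the minimum of $\Sigma(\omega)$ between times $t$ and $u$. Only zones with $\ell_k<J$ contribute to $D_u$. If there are none, $D_u=0$. Otherwise, for the largest $k$ with $\ell_k<J$,

$$D_u\le(\ell_{k+1}-p)_+\le\ell_k+1\le J\le\Sigma_u(\omega).$$

So property 2 holds for $\eta^t$. Breaks occur only at $t$, at the ends of active zones, and in one partly flipped block per active zone. There are at most $73$ of them.

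*Load.* Fix $t$ and $\eta$. Classify the words $\omega$ by $\Sigma_t(\omega)$ and by the endpoints of their active zones. There are at most $(2d+1)^{49}$ classes. Within a class, the equation $\eta^t=\eta$ determines $\omega$ outside the active zones. Applying Lemma 5 in each of these zones gives

$$\sum_\omega\mathbb P_\omega(\eta^t=\eta)\le(2d+1)^{73}.$$

*Interpolation.* The words $\eta^t$ and $\eta^{t+1}$ differ in at most seven positions. This is immediate if one of the two values of $s$ is at most $1$. Otherwise, a zone that is active at both times has $\ell_{k+1}$ below both values of $s$. It is then the same interval, with the same ordering. Each of $I_{\rm left}$ and $I_{\rm right}$ changes by at most three elements, and position $t+1$ changes sign, which proves the claim.

Let $u$ be the first position at which the two words differ. Suppose that $\eta^t$ has $+$ there, the other case being symmetric. Let $v$ be the first later position with the opposite discrepancy. Exchanging letters $u$ and $v$ leaves all partial sums between those of the two words.

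To make this exchange by adjacent moves, slide the first $-$ after $u$ leftwards to $u$. Then slide the next $-$ to the position just vacated, and continue up to the $-$ at $v$. This takes at most $2d$ moves. The partial sums decrease throughout, and at most four letters differ from their initial values at any time.

At most three exchanges lead to $\eta^{t+1}$. Pad the sequence to exactly $6d$ moves. Every intermediate word satisfies property 2 and is within Hamming distance $10$ of $\eta^t$. Properties 3 and 4 follow. ∎

We now prove the theorem. Write "poly" for a bound $C_1\mathsf N^C$, with $C$ absolute and $C_1$ depending only on the intensity and the kernel.

**Step 1: the weights.** For all three kernels, $0\le K_n=O(nT)$ and $K_n$ is $O(n)$-Lipschitz. With $\psi_0=1$, it follows that

$$1/\text{poly}\le\psi_{m+1}(y)/\psi_m(y)\le\text{poly},\qquad0\le m\le d.\tag{23}$$

Put $q_m(y)=e^{amy}\psi_m(y)/m!$. The ratio $\Gamma(m-\sigma)/\{\Gamma(1-\sigma)\,m!\}$ lies between $(1-\sigma)/m^2$ and $1$. Hence $q_{m+m'}\le\text{poly}\cdot q_mq_{m'}$ for $1\le m,m'\le d$.

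Moreover, $\log q_{m'}$ is $O(n^2)$-Lipschitz. Average it over an interval of length $\min(\rho_{\min},n^{-2})$ that contains $y$ and lies in $[0,y\vee\rho_{\min}]$. This gives

$$q_{m+m'}(y)\le\text{poly}\cdot q_m(y)\int_0^{y\vee\rho_{\min}}q_{m'}(y')\,dy'.\tag{24}$$

**Step 2: unlabelled configurations.** Order the thresholds as $\rho_1\le\dots\le\rho_d$. On configurations $\zeta=\sum_{l=1}^km_l\delta_{y_l}$ in $[0,\rho_d]$, with positive integer multiplicities, define

$$\mathsf Q(d\zeta)=\frac1{k!}\prod_{l=1}^kq_{m_l}(y_l)\,dy_l,\qquad\mathcal L(\zeta)=\mathbb 1\Big\{\sum_lm_l=d\Big\}\prod_{i=1}^d\big(\zeta[0,\rho_i]-i+1\big)_+.$$

The product counts the assignments of the $d$ points, taken with multiplicity, to the failures that respect the thresholds. By (4) and (8), the law of $\sum_i\delta_{Y_i}$ is $\bar\pi=\mathcal L\mathsf Q/Z$, where $Z=\mathsf Q(\mathcal L)$. Given this configuration, $Y$ is uniform on its admissible arrangements.

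Take independent $\zeta,\zeta'\sim\bar\pi$. Their supports are almost surely disjoint. List the $2d$ points of $\xi=\zeta+\zeta'$ in increasing order, and let the atoms of $\xi$ be the blocks. For a word $\eta$, let $\xi_\eta$ consist of the points marked $+$. Then $\zeta=\xi_\omega$ and $\zeta'=\xi_{-\omega}$ for a word $\omega$ without breaks. Lemma 6 gives a path $\zeta_j=\xi_{\eta_j}$ from $\zeta$ to $\zeta'$. We claim that the law of each $\zeta_j$ is at most $\text{poly}\cdot\bar\pi$.

With $u_i=\xi[0,\rho_i]$, we have $\xi_{\pm\eta}[0,\rho_i]=(u_i\pm\Sigma_{u_i}(\eta))/2$. For any real $c$, the product $(c+x)_+(c-x)_+$ is nonincreasing in $|x|$. Property 2 therefore gives

$$\mathcal L(\xi_\omega)\mathcal L(\xi_{-\omega})\le\mathcal L(\xi_{\eta_j})\mathcal L(\xi_{-\eta_j}).$$

Integrating with respect to $\mathsf Q\otimes\mathsf Q$ amounts to integrating $\xi$ with respect to $\mathsf Q$ and summing over the two-colourings of its atoms. Hence properties 3 and 4 give, for measurable $f\ge0$,

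$$\mathbb Ef(\zeta_j)\le\frac{\text{poly}}{Z^2}\int\mathsf Q(d\xi)\sum_{\eta:\ \le C\text{ breaks}}(f\mathcal L)(\xi_\eta)\,\mathcal L(\xi_{-\eta}).\tag{25}$$

Each word in the sum divides $\xi$ into two configurations that share $r\le C$ locations. A given division arises from at most $(4d+2)^C$ such words. Counting each division once, those with $r$ shared locations contribute to the integral

$$\frac1{r!}\sum_{m_l,m_l'\ge1}\int(f\mathcal L)\Big(\lambda+\sum_{l\le r}m_l\delta_{y_l}\Big)\,\mathcal L\Big(\lambda'+\sum_{l\le r}m_l'\delta_{y_l}\Big)\prod_{l\le r}q_{m_l+m_l'}(y_l)\,dy_l\ \mathsf Q(d\lambda)\,\mathsf Q(d\lambda').$$

Apply (24) to each factor of the product. Moving an atom from $y$ to any $y'\le y\vee\rho_{\min}$ cannot decrease $\mathcal L$, so we may replace $y_l$ by $y_l'$ in the second configuration. The integral then factorizes. Each factor is a $\mathsf Q$-integral with $r$ marked atoms, and these can be chosen in at most $d^r$ ways. The contribution is thus at most $\text{poly}\cdot\mathsf Q(f\mathcal L)\,Z$. By (25), $\mathbb Ef(\zeta_j)\le\text{poly}\cdot\bar\pi(f)$, as claimed.

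**Step 3: labels.** Call a random vector *dominated* if its law is at most $\text{poly}\cdot\pi$. Number the failures now by decreasing threshold. List the points of a configuration with $\mathcal L>0$ as $z_1\ge\dots\ge z_d$. Let $N_l$ be the number of thresholds that are at least $z_l$. Then $N_l$ is nondecreasing and $N_l\ge l$.

The permutations $\varpi$ with $\varpi(l)\le N_l$ for all $l$ are represented uniquely as products of transpositions

$$\varpi=(1\ U_1)(2\ U_2)\cdots(d\ U_d),\qquad l\le U_l\le N_l.$$

Indeed, after $l-1$ swaps, positions $l,\dots,N_l$ hold exactly the unused values not exceeding $N_l$. Take independent uniform variables $V_l$ on $[0,1)$, and set

$$U_l=l+\lfloor V_l(N_l-l+1)\rfloor,\qquad Y_{\varpi(l)}=z_l.$$

This gives a uniform admissible arrangement. Changing one $U_l$ permutes at most three coordinates of $Y$.

Follow the path of Step 2 with $V$ fixed and independent of the path. Then replace the $V_l$ by independent copies, one at a time. All resulting vectors are dominated, and the two endpoints are independent with law $\pi$.

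An adjacent exchange changes at most one $z_l$, and hence at most one $N_l$ and one $U_l$. At each such move, insert the vector that uses the configuration with the larger $N_l$ and the $U$ of the other configuration. Given the path, this $U$ is uniform on a fraction at least $1/d$ of its possible values. So the inserted vector is dominated. Consecutive vectors now differ in at most one coordinate, or by a permutation of at most three coordinates.

Carry out each such permutation one coordinate at a time, starting with the coordinates that increase. An intermediate vector has the form $\tilde Y_i=Y_{\iota(i)}$, where $Y$ is dominated and the map $\iota$ fixes all but at most three indices. It respects the thresholds, and $\sum_i\tilde Y_i\ge\sum_iY_i$.

Fix $\iota$ and the pattern of ties of $Y$. At most three multiplicities change, each by at most three. By (23) and $a\ge0$, the weight of $Y$ in (4) is at most poly times that of $\tilde Y$. At most three distinct values disappear, and integrating them out costs at most $(1+\bar T)^3$. There are polynomially many maps $\iota$, and each pattern of $\tilde Y$ arises from at most $d^3$ patterns of $Y$. Hence $\tilde Y$ is dominated.

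**Step 4: conclusion.** After padding, we have dominated vectors $Y^0,\dots,Y^J$ with $J\le\text{poly}$. Consecutive vectors differ in at most one coordinate, and $Y^0,Y^J$ are independent with law $\pi$.

Let $\mathbb E_if$ be the conditional expectation of $f$ given all coordinates but the $i$th. Put $\mathcal D=\sum_i(f-\mathbb E_if)^2$. If $y$ and $y'$ differ only in coordinate $i$, then $\mathbb E_if(y)=\mathbb E_if(y')$, and so

$$|f(y)-f(y')|\le\mathcal D(y)^{1/2}+\mathcal D(y')^{1/2}.$$

By the Cauchy–Schwarz inequality and domination,

$$2\operatorname{Var}_\pi(f)=\mathbb E\{f(Y^0)-f(Y^J)\}^2\le4J\sum_{j=0}^J\mathbb E\,\mathcal D(Y^j)\le\text{poly}\cdot\pi(\mathcal D).$$

Finally, $\pi(\mathcal D)=d\,\langle f,(I-P)f\rangle_\pi$. ∎

### 6.4. Proof of Corollary 4

Omit the constant factors $\phi(x_i)$ from (4). There are at most $d^d$ patterns of ties. By (23), the normalizing constant is at most $e^{O(\mathsf N^2)}$, and the weight of a vector with distinct entries in $[0,\rho_{\min}]$ is at least $e^{-O(\mathsf N^2)}$. The initial law therefore has density at most $e^{O(\mathsf N^2)}$ with respect to $\pi$.

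The operator $P$ is an average of orthogonal projections, so it is positive semidefinite. By Theorem 3, the total variation distance from $\pi$ after $q$ steps is at most

$$\delta=\exp\{O(\mathsf N^2)-q/\text{poly}\}.$$

Couple the output with an exact draw from $\pi$ so that they differ with probability at most $\delta$. Use the same jumps when they agree.

Given any latent vector, the measure (5) has expected mass at most $n/b+\alpha b^{\sigma-1}\bar T=O(\mathsf N)$ on $[0,\bar T]$. The discarded jumps there have expected mass $O(\mathsf Ns_0^{1-\sigma})$. The kernels are bounded, and vanish for $y>\bar T$ when $t\le T$. Hence

$$\mathbb E\sup_{t\le T}|\hat h(t)-\tilde h^*(t)|=O\big(\mathsf N(\delta+s_0^{1-\sigma})\big).$$

The error of the survival function is at most $T$ times as large. This proves the bound, after enlarging $C$ and $C_1$. The expected number of jumps drawn in the last step of the scheme is $O(\mathsf N/s_0)$, which proves the final assertion. ∎

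## References

[1] Al Masry, Z., Mercier, S. and Verdier, G. (2017). Approximate simulation techniques and distribution of an extended gamma process. *Methodol. Comput. Appl. Probab.* **19** 213–235.

[2] Arbel, J., Lijoi, A. and Nipoti, B. (2016). Full Bayesian inference with hazard mixture models. *Comput. Statist. Data Anal.* **93** 359–372.

[3] Ascolani, F. (2026). Posterior concentration and adaptation of the mixing measure in Dirichlet process mixtures. arXiv:2606.29109.

[4] Ascolani, F., Manildo, P. and Zanella, G. (2025). A fast non-reversible sampler for Bayesian mixture models. arXiv:2510.03226.

[5] Barahona, F. (1982). On the computational complexity of Ising spin glass models. *J. Phys. A* **15** 3241–3253.

[6] Campbell, T., Huggins, J. H., How, J. P. and Broderick, T. (2019). Truncated random measures. *Bernoulli* **25** 1256–1288.

[7] Catalano, M. and Lavenant, H. (2023). Merging rate of opinions via optimal transport on random measures. arXiv:2305.06116.

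[8] Catalano, M., Lijoi, A. and Prünster, I. (2020). Approximation of Bayesian models for time-to-event data. *Electron. J. Statist.* **14** 3366–3395.

[9] Diaconis, P., Graham, R. and Holmes, S. P. (2001). Statistical problems involving permutations with restricted positions. In *State of the Art in Probability and Statistics* 195–222. IMS.

[10] Dyer, M., Jerrum, M. and Müller, H. (2017). On the switch Markov chain for perfect matchings. *J. ACM* **64** Article 12.

[11] Dykstra, R. L. and Laud, P. (1981). A Bayesian nonparametric approach to reliability. *Ann. Statist.* **9** 356–367.

[12] Franzolini, B. and Gaffi, F. (2026). Complexity bounds for Dirichlet process slice samplers. arXiv:2602.00878.

[13] Garey, M. R., Johnson, D. S. and Stockmeyer, L. (1976). Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* **1** 237–267.

[14] Ho, M.-W. (2006). A Bayes method for a monotone hazard rate via S-paths. *Ann. Statist.* **34** 820–836.

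[15] Ishwaran, H. and James, L. F. (2004). Computational methods for multiplicative intensity models using weighted gamma processes. *J. Amer. Statist. Assoc.* **99** 175–190.

[16] James, L. F. (2005). Bayesian Poisson process partition calculus with an application to Bayesian Lévy moving averages. *Ann. Statist.* **33** 1771–1799.

[17] Jerrum, M. and Sinclair, A. (1989). Approximating the permanent. *SIAM J. Comput.* **18** 1149–1178.

[18] Khare, K. and Zhou, H. (2009). Rates of convergence of some multivariate Markov chains with polynomial eigenfunctions. *Ann. Appl. Probab.* **19** 737–777.

[19] Lo, A. Y. and Weng, C.-S. (1989). On a class of Bayesian nonparametric estimates: II. Hazard rate estimates. *Ann. Inst. Statist. Math.* **41** 227–245.

[20] Lubell, D. (1966). A short proof of Sperner's lemma. *J. Combin. Theory* **1** 299.

[21] Morris, B. and Sinclair, A. (2004). Random walks on truncated cubes and sampling 0-1 knapsack solutions. *SIAM J. Comput.* **34** 195–226.

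[22] Mou, W., Ho, N., Wainwright, M. J., Bartlett, P. L. and Jordan, M. I. (2019). Sampling for Bayesian mixture models: MCMC with polynomial-time mixing. arXiv:1912.05153.

[23] Oliveira, R. and Terhal, B. M. (2008). The complexity of quantum spin systems on a two-dimensional square lattice. *Quantum Inf. Comput.* **8** 900–924.

[24] Pitman, J. W. (1975). One-dimensional Brownian motion and the three-dimensional Bessel process. *Adv. Appl. Probab.* **7** 511–526.

[25] Rosenstiehl, P. and Tarjan, R. E. (1986). Rectilinear planar layouts and bipolar orientations of planar graphs. *Discrete Comput. Geom.* **1** 343–353.

[26] Sontag, D. and Roy, D. M. (2011). Complexity of inference in latent Dirichlet allocation. In *Advances in Neural Information Processing Systems* **24**.

[27] Tamassia, R. and Tollis, I. G. (1986). A unified approach to visibility representations of planar graphs. *Discrete Comput. Geom.* **1** 321–341.

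[28] Tosh, C. and Dasgupta, S. (2014). Lower bounds for the Gibbs sampler over mixtures of Gaussians. In *Proceedings of the 31st International Conference on Machine Learning*.
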